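# On Estimating the Partition Function from Correlated Gibbs Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ogata–Tanemura estimator of a partition function is commonly analysed with independent samples but run with a Gibbs sampler. We study the factor $\tau$ by which this substitution multiplies the asymptotic variance, when a sample is taken after every single-variable update. For the Potts and clock models on the torus, on both the primal and the dual normal factor graph, $\tau$ stays bounded as the lattice grows, at every temperature and however slowly the sampler mixes. For the critical Ising model it tends to $1.814\ldots$. For zero-field Ising models, spin glasses included, $\tau$ remains bounded on all graphs of bounded degree, and it is at most a fixed polynomial in the number of spins for arbitrary couplings. For Potts models with $q\ge3$ states, these last two statements fail by an exponential factor.

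## I. Introduction

Let $f$ be a positive function on a finite configuration space $\mathcal X$, with partition function $Z=\sum_xf(x)$ and Boltzmann distribution $p=f/Z$. Given samples $Y_1,\dots,Y_M$ from $p$, the Ogata–Tanemura (OT) estimator [1] of $Z$ is
$$Z^{\rm OT}(M):=\frac{|\mathcal X|}{\frac1M\sum_{t=1}^M1/f(Y_t)}.\tag{1}$$

Molkaraie and Loeliger [2] found that, for the Ising model at low temperature, this estimator works far better on the dual normal factor graph (NFG) than on the primal one. They attributed the gain to faster mixing. Al-Bashabsheh and Mao [3], following [4], explained it by a variance calculation in which mixing plays no part. Their analysis treats the samples as independent, although their experiments use a Gibbs sampler. The later variance formulas in [5], [6] also assume independence.

This raises the question of how much of the variance is due to the sampler. Let $\tau$ be the ratio of the asymptotic variances of $\log Z^{\rm OT}$ under Gibbs sampling and under independent sampling. The standard bound on $\tau$ is twice the relaxation time, which for the low-temperature Ising model on an $L\times L$ torus is exponential in $L$ (see, e.g., [7]). Particular observables are known to decorrelate faster than this bound suggests [8], [9], and an adaptive algorithm for partition functions exploits the possibility [10]. We know of no earlier determination of $\tau$.

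We show that on the torus a bounded number of *single-variable updates* is worth one independent sample, and we give an asymptotic formula for that number. Beyond the torus the answer depends on the alphabet. For binary spins the same formula holds on every graph of bounded degree, and $\tau\le CN^{11}$ for every zero-field Ising model on $N$ spins. For each larger alphabet there are bounded-degree Potts models on which $\tau$ is exponential in $N$.

Section II fixes the notation. Section III proves the upper bounds and the formula, and Section IV evaluates the formula for the square-lattice Ising model. Section V concludes with the counterexamples.

## II. Preliminaries

### A. Model

Take a simple graph on $N$ sites, orient its edges, and put
$$f(x)=\prod_{e=(i,j)}\kappa_e(x_i-x_j),\qquad x\in\mathbb Z_q^N,\tag{2}$$
where each $\kappa_e$ is positive and non-constant. For $\beta>0$, the Potts model has $\kappa(0)=e^\beta$ and $\kappa(a)=e^{-\beta}$ for $a\ne0$. The clock model has $\kappa(a)=e^{\beta\cos(2\pi a/q)}$. When $q=2$, (2) is a zero-field Ising model with couplings of either sign. The torus is the periodic $L\times L$ lattice, with $N=L^2$.

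### B. The Dual NFG

The valid configurations of the dual NFG of the torus are the $\mathbb Z_q$-valued flows $y$. Their weight is $\prod_e\widehat\kappa(y_e)$, where $\widehat\kappa$ is the Fourier transform of $\kappa$. For the Potts and clock models $\widehat\kappa$ is positive [3], and it is non-constant because $\kappa$ is not a point mass.

Every flow can be written, in exactly $q$ ways, as a sum of circulations $x_i$ around the $N$ faces and circulations $z_1,z_2$ along one fixed row and one fixed column. In these coordinates the dual has the form (2) on the torus of faces, except that $z_1$ or $z_2$ is added to the argument of $2L$ factors. We call these factors the *seam*. The change of coordinates only multiplies (1) by $q$.

Let $n$ be the number of variables, so that $n=N$ for the primal and $n=N+2$ for the dual.

### C. Estimating the Partition Function by Gibbs Sampling

Write $x_{-i}$ for all variables other than the $i$th, and $x^{i,a}$ for $x$ with its $i$th variable set to $a$. Inner products and norms are those of $L^2(p)$. The operator $P_ig=\mathbb E_p[g\mid x_{-i}]$ is an orthogonal projection. One step of the Gibbs sampler resamples one uniformly chosen variable, so its transition operator is $P=\frac1n\sum_iP_i$.

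Let $u$ be the uniform distribution, let $D(\cdot\|\cdot)$ be relative entropy, and put
$$h:=u/p,\qquad S:=\|h\|^2=\mathbb E_u[f]\,\mathbb E_u[1/f],\qquad\phi:=D(u\|p).$$
Let $\tilde p\propto1/f$ be the model at the opposite temperature. For every function $G$,
$$\|hG\|^2=S\,\mathbb E_{\tilde p}[G^2].\tag{3}$$

Define $\mathcal E(g):=\langle g,(1-P)g\rangle$, the relaxation time $t_{\rm rel}:=\sup_g\operatorname{Var}_p(g)/\mathcal E(g)$, and the seminorm
$$\|w\|_*^2:=\sum_{t\ge0}\operatorname{Cov}_p(w,P^tw)=\sup_g\frac{\operatorname{Cov}_p(w,g)^2}{\mathcal E(g)}.\tag{4}$$
The suprema are over non-constant $g$, and the equality follows by diagonalizing $P$. A *density* is a function $w\ge0$ with $\mathbb E_pw=1$.

We have $Z/Z^{\rm OT}(M)=\frac1M\sum_th(Y_t)$. By the delta method, $M\operatorname{Var}[\log Z^{\rm OT}(M)]$ tends to $S-1$ for independent samples, as in [3]. For consecutive states of the Gibbs sampler it tends to $2\|h\|_*^2-(S-1)$. Hence
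$$\tau=\frac{2\|h\|_*^2}{S-1}-1.\tag{5}$$
Since $P$ is positive semidefinite, $1\le\tau\le2t_{\rm rel}$.

## III. Convergence Behaviour of the Estimator

By (3), the second moment of $h$ comes from configurations typical of $\tilde p$. At such a configuration an update has a constant chance of lowering $h$ by a constant factor, which suggests that $h$ decorrelates in a bounded number of steps. The difficulty is to control the small part of $h$ that lies in the slow modes of $P$.

### A. A Criterion for Bounded Degree

A *bounded family* is a sequence of models (2), or of duals of tori, with $N\to\infty$, in which $q$ is fixed, all degrees lie between $1$ and a fixed $\Delta$, and all local functions come from a fixed finite set of positive non-constant functions. Constants in this subsection depend only on these data, and $N$ is large.

Define
$$\rho_i(x):=\frac{q^2}{\sum_af(x^{i,a})\,\sum_a1/f(x^{i,a})}\in(0,1],\qquad\rho:=\frac1N\sum_{\text{sites }i}\rho_i.\tag{6}$$

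**Lemma 1.** *In a bounded family, $\|P^th-h\rho^t\|^2=O(S/N)$ for each fixed $t$.*

*Proof.* Put $r_i(x):=q\,p(x_i\mid x_{-i})\le q$. Direct calculation gives
$$P_i(hG)(x)=h(x)\,r_i(x)\,\frac1q\sum_aG(x^{i,a}),\qquad\mathbb E_{\tilde p}[r_i\mid x_{-i}]=\rho_i.\tag{7}$$
Changing one site changes $\rho$ by at most $\Delta/N$, and the variables $z_1,z_2$, if present, are updated with probability $2/n$. So, pointwise,
$$P(h\rho^t)=h\,\big(r\rho^t+O(1/N)\big),\qquad r:=\frac1N\sum_{\text{sites }i}r_i.$$
If $i$ and $j$ are distinct and non-adjacent, then $r_j-\rho_j$ does not depend on $x_i$. By (7) it is orthogonal to $r_i-\rho_i$ under $\tilde p$. Hence $\mathbb E_{\tilde p}(r-\rho)^2=O(1/N)$, and (3) gives $\|P(h\rho^t)-h\rho^{t+1}\|^2=O(S/N)$. Induction on $t$, with $\|P\|\le1$, finishes the proof. ∎

Choose greedily a set $U$ of $\Omega(N)$ sites at mutual distance at least $3$, none of which occurs in a seam factor. Two projections $P_i,P_j$ commute when no factor contains both variables. Thus
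$$K:=\sum_{i\in U}(1-P_i)$$
is a sum of commuting projections, and its eigenvalues are nonnegative integers.

**Lemma 2.** *In a bounded family there is $c>0$ such that*
$$\langle h,2^{-K}h\rangle\le Se^{-cN},\qquad\mathbb E_{\tilde p}\,2^{-N(1-\rho)}\le e^{-cN},\qquad e^\phi\le Se^{-cN}.$$

*Proof.* Call $i\in U$ *active* if $a\mapsto f(x^{i,a})$ is non-constant. This property, like $\rho_i$, depends only on the neighbours of $i$.

Some assignment to the neighbours makes $i$ active. Otherwise, comparing two assignments that differ by $1$ at one neighbour would show that $\kappa_e(a+1)/\kappa_e(a)$ is constant for the connecting edge $e$. The product of these ratios over $a$ is $1$, so $\kappa_e$ would be constant.

Under $\tilde p$, and also under $u$, every assignment to the neighbours has probability bounded below, given all other variables. Only finitely many local situations occur, so $\rho_i$ is bounded away from $1$ when $i$ is active. The neighbourhoods of the sites of $U$ are disjoint, and successive conditioning gives
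$$\mathbb E_{\tilde p}\prod_{i\in U}\frac{1+\rho_i}2\le e^{-cN}.$$
Since $2^{-K}=\prod_{i\in U}\frac{1+P_i}2$, repeated use of (7) shows that the left side equals $\langle h,2^{-K}h\rangle/S$. This proves the first bound. The second follows from $2^{-(1-\rho_i)}\le(1+\rho_i)/2\le1$.

For the third, note that $\log S=\phi+D(u\|\tilde p)$. Given the variables outside $U$, those in $U$ are independent under $\tilde p$. By the chain rule, $D(u\|\tilde p)$ is at least the sum over $i\in U$ of the $u$-average of $D(\text{uniform}\,\|\,\tilde p(\cdot\mid x_{-i}))$. Each average is bounded below, because $i$ is active with probability bounded below. ∎

**Proposition 1.** *Suppose that a bounded family satisfies, uniformly over densities $w$,*
$$\|w\|_*^2\le e^{o(N)}\big(\|w\|^2+e^\phi\big).\tag{8}$$
*Then $\tau=O(1)$, and more precisely*
$$\tau=\mathbb E_{\tilde p}\left[\frac{1+\rho}{1-\rho+1/N}\right]+o(1).\tag{9}$$

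*Proof.* Fix $\delta\in(0,1)$ with $2^\delta\le e^{c/2}$. Lemma 2 gives
$$\tilde p(\rho>1-\delta)\le e^{-cN/2}.\tag{10}$$

Let $\Pi_\ell$ project onto the eigenspaces of $K$ with eigenvalue at most $\ell$. We claim that
$$\Pi_\ell P=\Pi_\ell P\,\Pi_{\ell+1}.$$
Each $P_j$ commutes with all but at most one of the terms of $K$. Let $K'$ be $K$ with that term removed. Then $K'$ commutes with $P_j$ and with $K$, and $K'\le K\le K'+1$. A vector in the spectral subspace $\{K>\ell+1\}$ lies in $\{K'>\ell\}$. The latter subspace is preserved by $P_j$ and is contained in $\{K>\ell\}$. This proves the claim.

Fix $k$ and let $w=P^kh$, which is a density. The claim and Lemma 2 give
$$\|\Pi_{\delta N}w\|^2\le\|\Pi_{\delta N+k}h\|^2\le2^kSe^{-cN/2}.\tag{11}$$
Since $K\le n(1-P)$, formula (4) and the Cauchy–Schwarz inequality show that
$$\|v\|_*^2\le\frac n\ell\|v\|^2\qquad\text{for }v\in\{K\ge\ell\},\ \ell>0.\tag{12}$$

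Now split
$$w=\Pi_0w+(\Pi_{\delta N}-\Pi_0)w+(1-\Pi_{\delta N})w.$$
The first part is a density, because $\Pi_0=\prod_{i\in U}P_i$. Its squared seminorm is $o(S)$ by (8), (11) and the third bound of Lemma 2. The same holds for the second part, by (11) and (12) with $\ell=1$. For the third part use (12) with $\ell=\delta N$, together with $\|w\|^2\le S\big((1-\delta)^{2k}+o(1)\big)$, which follows from Lemma 1, (3) and (10). Altogether,
$$\limsup_{N\to\infty}\frac{\|P^kh\|_*^2}S\le\frac{(1-\delta)^{2k}}\delta=:\epsilon_k.$$

By (4),
$$\|h\|_*^2=\sum_{t<2k}\big(\langle h,P^th\rangle-1\big)+\|P^kh\|_*^2.$$
Lemma 2 implies $S\to\infty$. So by Lemma 1, $\|h\|_*^2/S$ is within $\epsilon_k+o(1)$ of $\mathbb E_{\tilde p}\sum_{t<2k}\rho^t$. By (10), the same is true of $\mathbb E_{\tilde p}(1-\rho+1/N)^{-1}$, and this expectation is at most $1/\delta+o(1)$. Let $N\to\infty$, then $k\to\infty$, and apply (5). ∎

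### B. The Torus

**Proposition 2.** *Fix $q\ge2$ and $\beta>0$. For the Potts or clock model on the torus, sampled on either the primal or the dual NFG, $\tau$ is bounded as $L\to\infty$ and satisfies (9).*

*Proof.* Condition (8) follows from $t_{\rm rel}\le e^{O(L)}$. This is the standard cut-width bound [11], which we repeat to account for the seam.

Order the variables with $z_1,z_2$ first and then the sites row by row. For configurations $x,y$, let $v_k$ agree with $y$ on the first $k$ variables and with $x$ on the others. Let $v_k'$ be the complementary mixture. Only $O(L)$ factors contain variables from both groups, so $p(x)p(y)\le e^{O(L)}p(v_k)p(v_k')$. Also, $(x,y)\mapsto(v_k,v_k')$ is a bijection. Hence
$$\begin{aligned}2\operatorname{Var}_p(g)&\le n\sum_{k=1}^n\sum_{x,y}p(x)p(y)\big(g(v_{k-1})-g(v_k)\big)^2\\&\le ne^{O(L)}\sum_{k,v,a}p(v)\big(g(v)-g(v^{k,a})\big)^2.\end{aligned}$$
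Every single-variable conditional probability is at least $e^{-O(L)}$, so the last expression is at most $e^{O(L)}\mathcal E(g)$. ∎

The proof applies to any positive non-constant $\kappa$, and to its dual whenever $\widehat\kappa>0$.

If only every $k$th state is recorded, the variance ratio lies between $1$ and $1+(\tau-1)/k$. This is because $\lambda^k/(1-\lambda^k)\le\lambda/(k(1-\lambda))$ for each eigenvalue $\lambda\in[0,1)$ of $P$. With one sample per $n$ updates, the independent-sample formula of [3] is therefore exact up to a factor $1+O(1/N)$, on both NFGs and at every temperature.

### C. Ising Models on Arbitrary Graphs

On a general graph $t_{\rm rel}$ can be exponential in $N$, so the preceding argument is unavailable. For binary spins we use instead the fact that the energy is a quadratic form. Write $x\in\{\pm1\}^N$, $N\ge2$, and
$$f=e^H,\qquad H(x)=\sum_{i<j}J_{ij}x_ix_j=\frac12\sum_ix_im_i,\qquad m_i:=\sum_{j\ne i}J_{ij}x_j,$$
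where $J$ is symmetric and not identically zero. Since $\mathbb E_uH=0$, we have $e^\phi=\mathbb E_ue^H$.

The next lemma says that no set of probability well below $e^{-\phi}$ can trap the sampler. The passage from an entropy inequality to such a statement is familiar from [12].

**Lemma 3.** *Let $m_*:=\max_i\sum_j|J_{ij}|$. If $g$ vanishes outside a set $A$ with $\mathbb E_u[e^H1_A]\le e^{-a}$, where $a>0$, then*
$$\|g\|^2\le\left(\frac{(2+3m_*)N}a\right)^2\mathcal E(g).$$

*Proof.* Assume $\|g\|=1$ and let $\nu=g^2p$. Then $D(\nu\|p)\ge-\log p(A)\ge a+\phi$. Let $\nu_i$ and $p_i$ be the conditional laws of $x_i$ given $x_{-i}$, and let $\theta_i$ be the mean of $\nu_i$. Tensorization of entropy gives
$$a\le D(\nu\|u)-\mathbb E_\nu H\le\sum_i\mathbb E_\nu\Big[D(\nu_i\|\text{uniform})-\tfrac12\theta_im_i\Big].\tag{13}$$
The bracket equals $D(\nu_i\|p_i)+\frac12\theta_im_i-\log\cosh m_i$. Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh m\ge\frac12m\tanh m$. As $p_i$ has mean $\tanh m_i$, the bracket is at most
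$$D(\nu_i\|p_i)+|m_i|\,\epsilon_i,$$
where $\epsilon_i$ is the total variation distance between $\nu_i$ and $p_i$.

The law $\nu_i$ is a mixture of $p_i$ and a point mass. If that point has $p_i$-probability $\pi$, its mixing weight is $\epsilon_i/(1-\pi)$. By convexity, and since $\pi\ge e^{-2|m_i|}/2$,
$$D(\nu_i\|p_i)\le\epsilon_i\frac{\log(1/\pi)}{1-\pi}\le\epsilon_i\big(1+\log(1/\pi)\big)\le(2+2|m_i|)\,\epsilon_i.$$
Finally,
$$\epsilon_i^2\le1-\Big(\sum\sqrt{\nu_ip_i}\Big)^2\le1-\frac{(P_ig)^2}{P_i(g^2)},$$
so that $\mathbb E_\nu\epsilon_i^2\le\langle g,(1-P_i)g\rangle$. The Cauchy–Schwarz inequality in (13) now gives $a\le(2+3m_*)N\sqrt{\mathcal E(g)}$. ∎

To handle larger sets, we raise the couplings gradually from zero and follow a quantile of $g$ along the way.

**Lemma 4.** *Put $B=144N^4$ and $T=3N^3$. Suppose that $b\ge\max|J_{ij}|$ and $u(H<-b)\le1/(8B)$. Then every $g$ can be written as a constant plus $g'+g''$, where*
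$$\|g'\|^2\le2B\,\mathcal E(g),\qquad\max|g''|^2\le16BT\,e^{b+\phi}\,\mathcal E(g).$$

*Proof.* For $s\in[0,1]$ consider the unnormalized measure $\mu_s=e^{s(H+b)}u$ and the form
$$\mathcal E_s(g):=\frac1N\sum_{\{x,y\}}\frac{\mu_s(x)\mu_s(y)}{\mu_s(x)+\mu_s(y)}\big(g(x)-g(y)\big)^2,$$
where the sum is over the edges of the cube. This is the form $\mathcal E$ of the model $sH$, multiplied by the total mass of $\mu_s$. In particular, $\mathcal E_1=e^{b+\phi}\mathcal E$. Let $s_*=\min\{1,2N/b\}$. We need three facts about a function $v$.

(i) *If $\mu_s(v\ne0)\le\frac12$, then $\sum_x\mu_s(x)v(x)^2\le B\,\mathcal E_s(v)$.* The model $sH$ has $m_*\le sNb$, so the constant in Lemma 3 is at most $B$ whenever $a\ge(1+sb)/4$. Here we may take $a=sb+\log2$.

(ii) *If $\mu_{s_*}(v\ne0)\le\frac12$, then $\|v\|^2\le B\,\mathcal E(v)$.* For $s_*=1$ this is (i). Otherwise $b>2N$, and every $x$ with $v(x)\ne0$ satisfies $e^{s_*(H(x)+b)}\le2^N$, hence $H(x)\le-b/2$. Lemma 3 then applies with $a=b/2\ge(1+b)/4$.

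(iii) *If $0\le v\le1$, then $\mathcal E_s(v)\le2\mathcal E_1(v)+1/(8B)$.* The weight of an edge lies between half the smaller mass of its endpoints and that mass. If both endpoints have $H\ge-b$, its weight at $s$ is thus at most twice its weight at $1$. There are at most $N2^N/(8B)$ other edges, each of weight at most $2^{-N}$.

Subtract from $g$ a median under $u$. Let $s_k=ks_*/T$ for $0\le k\le T$. Since $s_*|H+b|\le s_*N^2b\le2N^3$, we have $\mu_{s_{k+1}}\le e^{2/3}\mu_{s_k}\le2\mu_{s_k}$. Define
$$t_k:=\min\{t\ge0:\ \mu_{s_j}(g>t)\le\tfrac12\text{ for all }j\le k\},$$
so that $0=t_0\le t_1\le\dots\le t_T$.

Suppose that $d_k:=t_{k+1}-t_k>0$, and let $g_k:=\min\{(g-t_k)_+,d_k\}$. Minimality of $t_{k+1}$ gives $\mu_{s_{k+1}}(g\ge t_{k+1})\ge\frac12$. So $g_k/d_k$ equals $1$ on a set of $\mu_{s_k}$-measure at least $\frac14$, while its support has $\mu_{s_k}$-measure at most $\frac12$. By (i) and (iii),
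$$\frac1{4B}\le\mathcal E_{s_k}(g_k/d_k)\le2\mathcal E_1(g_k/d_k)+\frac1{8B}.$$
Therefore $d_k^2\le16B\,\mathcal E_1(g_k)$.

The $g_k$ are disjoint horizontal slices of $g$, so $\sum_k\mathcal E_1(g_k)\le\mathcal E_1(g)$. Consequently
$$t_T^2\le T\sum_kd_k^2\le16BT\,e^{b+\phi}\mathcal E(g).$$
By (ii), $\|(g-t_T)_+\|^2\le B\,\mathcal E(g)$. The same argument for $-g$ yields a threshold $t_T^-$ with the same bounds. Let $g''$ be $g$ clipped to $[-t_T^-,t_T]$, and let $g'=g-g''$. ∎

**Proposition 3.** *(a) There is an absolute constant $C$ such that every zero-field Ising model on $N$ spins, whatever the signs and sizes of its couplings, satisfies*
$$\tau\le CN^{11}\qquad\text{and}\qquad t_{\rm rel}\le CN^{11}S.$$
*(b) In every bounded family of models (2) with $q=2$, $\tau$ is bounded and satisfies (9).*

*Proof.* Let $C$ denote absolute constants. For a density $w$, the decomposition of Lemma 4 gives $|\operatorname{Cov}_p(w,g)|\le\|w\|\|g'\|+2\max|g''|$. It also gives $\operatorname{Var}_p(g)\le2\|g'\|^2+2\max|g''|^2$. Hence
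$$\|w\|_*^2\le CN^7\big(\|w\|^2+e^{b+\phi}\big),\qquad t_{\rm rel}\le CN^7e^{b+\phi}.\tag{14}$$

(a) Take $b=\log(8B\,\mathbb E_ue^{-H})$. Markov's inequality gives $u(H<-b)\le1/(8B)$. Jensen's inequality, conditionally on $(x_i,x_j)$, gives $\mathbb E_ue^{-H}\ge\cosh J_{ij}$, so $b\ge|J_{ij}|$. Since $e^{b+\phi}=8BS$, both $\|h\|_*^2$ and $t_{\rm rel}$ are at most $CN^{11}S$. If $S\ge2$, the bound on $\tau$ follows from (5). If $S<2$, it follows from $\tau\le2t_{\rm rel}$.

(b) Take $b=N^{2/3}$. One spin changes $H$ by $O(1)$, so the bounded-differences inequality gives $u(H<-b)\le e^{-\Omega(N^{1/3})}$. Lemma 4 therefore applies for large $N$, and (14) implies (8). Now use Proposition 1. ∎

Thus, for Ising models, the OT estimator has polynomial asymptotic variance under Gibbs sampling if and only if it does under independent sampling. In that case the relaxation time is polynomial too. We have not tried to optimize the exponent $11$.

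## IV. An Exactly Solvable Example

Consider the ferromagnetic Ising model on $\mathbb Z^2$. Let $\sigma$ be the sum of the four spins adjacent to the origin, and put $\rho_\infty(\beta):=\mathbb E[\cosh^{-2}(\beta\sigma)]$, computed in the plus state.

**Proposition 4.** *For the Ising model on the torus, as $L\to\infty$,*
$$\tau\to\frac{1+\rho_\infty(\beta)}{1-\rho_\infty(\beta)}$$
*on the primal NFG. The same holds on the dual NFG with $\beta$ replaced by $\beta^*=-\frac12\log\tanh\beta$. At the critical point both limits equal*
$$\frac{3\pi^2+4\pi-4}{3\pi^2-4\pi+4}=1.814\ldots$$

*Proof.* The function $\widehat\kappa$ is proportional to the Ising function at $\beta^*$, so the two cases can be treated together. Inside a box that avoids the seam, flipping one sublattice turns $\tilde p$ into a ferromagnet and leaves each $\rho_i$ unchanged.

Every Gibbs state of this ferromagnet is a mixture of the plus and minus states [13], and these give the same mean to an even function. By compactness, the mean of $\rho_i$ in a box of radius $R$ about $i$ tends to $\rho_\infty$ as $R\to\infty$, uniformly in the boundary condition. Conditioning on the outside of two separated boxes shows in the same way that the mean of $\rho_i\rho_j$ tends to $\rho_\infty^2$. For fixed $R$ this covers all but $o(N)$ sites and $o(N^2)$ pairs. Hence $\rho\to\rho_\infty$ in $L^2(\tilde p)$, and the limit follows from (9) and (10).

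At the critical point $\beta=\beta^*$, $\tanh2\beta=1/\sqrt2$ and $\tanh4\beta=2\sqrt2/3$. The spin correlations at displacements $(1,0)$, $(1,1)$ and $(2,0)$ are $1/\sqrt2$, $2/\pi$ and $1-4/\pi^2$ [14]. Put $\xi=(\pi-1)/\pi^2$, and let $a_j$ be the probability that $|\sigma|=j$. Computing $\mathbb E[\sigma^2]$ and $\mathbb E[\sigma\tanh\beta\sigma]=\mathbb E[\sigma x_0]$ gives
$$4a_2+16a_4=8+16\xi,\qquad\sqrt2\,a_2+\tfrac{8\sqrt2}3a_4=2\sqrt2.$$
So $a_4=3\xi$ and $a_2=2-8\xi$. Therefore $\rho_\infty=1-\frac12a_2-\frac89a_4=\frac43\xi$. ∎

As $\beta\to\infty$, we have $\rho_\infty(\beta)\to0$ and $\rho_\infty(\beta^*)\to1$. The primal limit of $\tau$ then tends to $1$, while the dual limit diverges. On a large lattice at low temperature, correlation between samples thus costs *more* on the dual NFG. The advantage of the dual in asymptotic variance comes entirely from the independent-sample term studied in [3].

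## V. Concluding Remarks: Beyond Lattices and Binary Spins

Proposition 2 allows any alphabet, and Proposition 3 allows any graph. One cannot allow both. The obstruction is the metastable disordered phase of the mean-field Potts model, whose effect on mixing is well known [15], [16].

**Proposition 5.** *For every $q\ge3$ there is $c>0$ such that the $q$-state Potts model has $\tau\ge e^{cN}$ in each of the following cases:*

*(a) on arbitrarily large $d$-regular graphs, for some fixed $d$ and $\beta$;*

*(b) on all large complete graphs, at an inverse temperature $\beta_N$ for which $S\le2(N+1)^q$.*

*Proof.* For a set $A$, let $\partial A$ consist of its elements that can leave $A$ in one update. Then $\mathcal E(1_A)\le p(\partial A)$. Since $\tau\ge\|h\|_*^2/S$, taking $g=1_A$ in (4) gives
$$\tau\ge\frac{(u(A)-p(A))^2}{\mathbb E_u[f1_{\partial A}]\;\mathbb E_u[1/f]}.\tag{15}$$

Let $\alpha_0$ be the uniform distribution on $\mathbb Z_q$. For a distribution $\alpha_0+v$, put
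$$\Psi(v):=\frac\gamma2|v|^2-D(\alpha_0+v\,\|\,\alpha_0)=\frac{\gamma-q}2|v|^2+\frac{q^2}6\sum_av_a^3+O(|v|^4).$$
When $\gamma=q$, this is positive at small positive multiples of $(q-1,-1,\dots,-1)$, because $q\ge3$. We may therefore fix $\gamma\in(0,q)$ with $\max\Psi>0$. The origin is then a strict local maximum. Choose $R,\eta>0$ such that $\Psi\le0$ for $|v|\le R$, $\Psi\le-\eta$ for $R/2\le|v|\le R$, and $\max\Psi>\eta$.

Let $\alpha_0+v(x)$ be the empirical distribution of the spins. Put $A=\{|v(x)|\le R\}$ and $F_\gamma=e^{\gamma N|v(x)|^2/2}\ge1$. Then $u(A)\to1$, and for large $N$ the method of types gives
$$\mathbb E_u[F_\gamma1_A]\le(N+1)^q,\quad\mathbb E_u[F_\gamma1_{\partial A}]\le(N+1)^qe^{-\eta N},\quad\mathbb E_uF_\gamma\ge e^{\eta N}.\tag{16}$$

(a) For arbitrarily large $d$ there are arbitrarily large simple $d$-regular graphs whose adjacency eigenvalues, other than the largest, have modulus at most $2\sqrt d$ [17]. Take such a $d$ with $\gamma/\sqrt d\le\eta/4$, and let $\beta=\gamma/(2d)$.

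Apply the eigenvalue bound to the indicator of each colour class. It shows that twice the number of monochromatic edges is within $2\sqrt d\,N$ of $dN(1/q+|v|^2)$. After rescaling $f$, we thus have $|\log f-\log F_\gamma|\le\eta N/4$. By (16), $p(A)\to0$ and the denominator of (15) is at most $(N+1)^qe^{-\eta N/2}$.

(b) On the complete graph with $\beta_N=\gamma'/(2N)$ we may take $f=F_{\gamma'}$. By continuity and (16), there is $\gamma'\in(0,\gamma)$ with $\mathbb E_uf=2(N+1)^q$. Since $1\le f\le F_\gamma$, we get $S\le2(N+1)^q$ and $p(A)\le\frac12$. The denominator of (15) is at most $(N+1)^qe^{-\eta N}$. ∎

In case (b), the independent-sample analysis predicts a polynomial variance, yet the variance under Gibbs sampling is exponential. By Proposition 3, this cannot happen for a zero-field Ising model.

All of these results concern the random-scan sampler and the criterion of [3], in which $M\to\infty$ first. They do not make the OT estimator efficient at a fixed temperature, where Lemma 2 shows that $S$ is exponential in $N$. We do not know whether Proposition 3 survives external fields, since the cancellation in Lemma 3 uses the absence of a linear term.
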